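\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\sm}{\setminus}

\title{Zielonka's Algorithm on Random Parity Games:\\ Only Degree Two Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the running time of Zielonka's recursive algorithm, the reference solver for parity games, on random games with $n$ nodes, out-degree $d$ and at least $n$ available priorities. We prove that it goes through an easy-hard-easy transition. For $d=1$ it makes $O(n^2)$ calls, and for every fixed $d\ge3$ the number of calls is bounded in probability. For $d=2$ it must solve $2^{n^{1/6-o(1)}}$ distinct subgames with high probability. The lower bound survives memoization and the two optimizations of the recursion used in the Oink solver, and it also holds for the usual benchmark with out-degrees $1$ and $2$. Earlier superpolynomial lower bounds relied on specially constructed games. Our result establishes, for this algorithm, the hardness of $d=2$ conjectured by Combes and Touati. The proof uses an exact correspondence between games with random owners and random mappings.
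\end{abstract}

\section{Introduction and Contribution}

\subsection{Parity Games}

A parity game $\Gamma$ is played by two players, Even and Odd, on a finite directed graph without dead ends. Each node has an owner and an integer priority. A token travels along the edges forever, and each move is chosen by the owner of the current node. Even wins if the largest priority seen infinitely often is even, and Odd wins otherwise. From each node one player has a memoryless winning strategy \cite{Mc,Z}. To solve the game is to compute the two winning regions.

\subsection{Worst Case Complexity}

Parity games were solved in quasi-polynomial time in \cite{Calude}. Polynomial algorithms appeared in 2026, starting with a preprint of OpenAI. We refer to \cite{Comin} for an account, where the best bound stated is $O(n^{41})$ operations. In practice the reference method is the recursive algorithm of McNaughton and Zielonka \cite{Mc,Z}. It is exponential in the worst case \cite{F}, yet it ranks among the fastest in comparisons of solvers \cite{FL,Oink}. One might conclude that its bad instances are rare and artificial.

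\subsection{Worst Case vs Average Complexity}

Combes and Touati \cite{CT} studied random games of out-degree $d$. They asked how the difficulty depends on $d$, and from which distributions hard benchmarks can be drawn. They showed that for large $d$ the winner of a given node is found in polynomial time with high probability, and they conjectured that $d=2$ is hard.

In view of the polynomial algorithms, this cannot be true of all solvers. We show that it is true of the recursive algorithm, and that no other fixed degree is hard for it. In particular its bad instances are not rare: they include almost every game of degree two.

\subsection{Our Contribution}

(i) For $d=2$, we prove that with high probability the algorithm is called on at least $2^{n^{1/6}/\ln^7n}$ distinct subgames. To our knowledge this is its first superpolynomial lower bound on random games. The same holds for any fixed mixture of degrees $1$ and $2$.

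(ii) For every fixed $d\ge3$, we prove that the number of calls is bounded in probability, so that the running time is linear. For $d=1$ the algorithm is polynomial.

(iii) For $d=2$, we prove an upper bound $\exp(O(\sqrt n\ln n))$ for one of the versions covered by (i). The typical running time of that version is therefore a stretched exponential.

(iv) As a tool, we show that on any graph of out-degree at most two with random owners, the decomposition underlying the algorithm has exactly the same law as when every node keeps one random edge.

\section{Related Work}

\subsection{Lower Bounds for the Recursive Algorithm}

The first exponential family is due to \cite{F}. \cite{GW} gives sharper bounds and hard families in restricted classes of games. \cite{BDM} constructs families that resist memoization and decomposition into strongly connected components, and \cite{TC} constructs one that also defeats other attractor-based solvers. All these games are designed for the purpose, and they give no information about typical inputs.

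\subsection{Experiments on Random Games}

In \cite{LPSW} the algorithm solves random games of high degree in fewer than $15$ iterations. In \cite{Tangle} dense random games are also found to be trivial, while the implementation of \cite{Oink} exceeds a $20$ minute limit on $13$ of $180$ large random games with out-degrees $1$ and $2$. Our results are asymptotic and do not predict such figures. They show that the difficulty of this benchmark eventually exceeds every polynomial.

\subsection{Average Case Complexity and Random Ownership}

The closest work is \cite{CT}, whose self-winning cycles we use for $d\ge3$. For mean-payoff games with random weights, polynomial bounds for other algorithms are proved in \cite{ABG,LS,ACL}. \cite{B} studies the winning probability on a fixed graph with random owners. A fair choice between the minimum and the maximum of two values is a fair choice of one of them, and this observation appears in the study of random AND/OR trees \cite{PW}. Our Lemma~\ref{lem:transfer} is a version of it for graphs with cycles. It is close in spirit to the outmap bijection of unique sink orientations \cite{SW} and to the sign-invariant analysis of pivoting methods \cite{Todd}.

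\section{Main Result}

\subsection{Assumptions and Notation}

We write $[t]=\{1,\dots,t\}$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The letters $\kappa$ and $C$ denote positive constants that may change from line to line.

\begin{assumption}\label{ass:model}
There are $n$ nodes, each with $d$ outgoing edges whose heads are uniform. Owners are uniform. Priorities are uniform on $[c]$, where $c=c(n)\ge n$. All choices are independent. In the \emph{mixed model} with fixed parameter $q\in(0,1]$, each node instead has out-degree $2$ with probability $q$ and $1$ otherwise.
\end{assumption}

The case $q=1$ is $d=2$. Given the degrees, the probability that there are no loops or parallel edges is bounded away from $0$. So our results also hold when these are forbidden.

We number the nodes $V=[n]$ by non-increasing priority, breaking ties independently of the edges and owners. A node is \emph{even} or \emph{odd} according to its priority. The winner of a play is then given by the smallest node visited infinitely often. Let $\ell=\lceil\ln^2n\rceil$. The lower bound uses only the following property of the priorities, which holds w.h.p. under Assumption~\ref{ass:model} (see Appendix~\ref{app:prio}).

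\begin{assumption}\label{ass:bal}
In every interval of at least $\ell$ nodes, at least a tenth of the nodes are even and at least a tenth are odd.
\end{assumption}

A \emph{subgame} is a set $G$ in which every node has a successor. The \emph{attractor} $\Attr_i^G(Z)$ is the set of nodes from which player $i$ can force a visit to $Z$ in $G$. A \emph{dominion} of a player is a set from which that player can win while keeping the token inside it. Winning regions are dominions, and so are attractors of dominions for the same player. Player $i$ cannot leave the subgame $G\sm\Attr^G_i(Z)$, and the dominions of the opponent in this subgame are exactly the opponent's dominions in $G$ that avoid $Z$.

\subsection{The Recursive Algorithm}

On a non-empty subgame $G$ the algorithm proceeds as follows.
\begin{enumerate}
\item Let $Z$ be the set of nodes of largest priority. Let $i$ be the player of that parity, $\bar\imath$ the opponent, and $A=\Attr^G_i(Z)$.
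\item (\emph{First call}) Solve $G\sm A$. Let $W$ be the region won there by $\bar\imath$, and $B=\Attr^G_{\bar\imath}(W)$.
\item If $W=\emptyset$, return $W$ for $\bar\imath$ and $G\sm W$ for $i$.
\item (\emph{Second call}) Otherwise solve $G\sm B$ and add $B$ to the region of $\bar\imath$.
\end{enumerate}
A \emph{version} of the algorithm uses any subset of three optimizations, all of which preserve correctness.
\begin{itemize}
\item \emph{Shortcut} \cite{LDT}: return in step 3 whenever $B=W$.
\item \emph{Merging} \cite{V}: in step 1, as long as the largest priority of $G\sm A$ has the parity of $i$, add the nodes of that priority to $Z$ and update $A$.
\item \emph{Memoization}: never solve the same subgame twice.
\end{itemize}
The recursion of Oink \cite[Algorithm 3]{Oink} is the version with shortcut and merging. Memoization does not change the set of subgames that occur and can only reduce the number of calls, so we ignore it in the proofs.

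\subsection{Main Theorem}

\begin{theorem}\label{th:main}
Consider Assumption~\ref{ass:model} with $d=2$, or the mixed model. Then w.h.p. every version of the algorithm is called on at least $2^{n^{1/6}/\ln^7n}$ distinct subgames. The same holds for any deterministic priorities that satisfy Assumption~\ref{ass:bal}.
\end{theorem}

The mechanism is the following. At degree two an attractor grows like a critical branching process, so the recursion goes through almost $\sqrt n$ levels before attractors consume the region of Even. About once every $n^{1/3}$ levels, the removal of an attractor closes the only exit of an odd cycle, and a new dominion of Odd appears. Soon afterwards an even node of top priority lies in that dominion. The algorithm then makes both calls, and both contain nearly all of the region of Even. We show that this happens at the same levels on every branch of a large binary subtree. The proof is in Section~\ref{sec:analysis}.

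\subsection{Additional Results}

The next two results are proved in the appendix.

\begin{theorem}\label{th:easy}
Consider any version of the algorithm. On every game with $d=1$ it makes $O(n^2)$ calls. Under Assumption~\ref{ass:model} with fixed $d\ge3$, for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $n$, it makes at most $C_\varepsilon$ calls with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proposition}\label{prop:upper}
In the setting of Theorem~\ref{th:main}, the version with shortcut and without merging makes $\exp(O(\sqrt n\ln n))$ calls w.h.p.
\end{proposition}

\subsection{Other Versions and a Conjecture}

Our proof does not cover solvers that preprocess the graph or split it into strongly connected components, because it uses nodes without predecessors to tell subgames apart. We conjecture that degree two remains superpolynomial when each subgame is split in this way.

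\section{Analysis}\label{sec:analysis}

In this section we prove Theorem~\ref{th:main}. After some preliminaries, subsection~\ref{sub:peel} defines a decomposition of the game and identifies its law. Subsection~\ref{sub:lasso} finds many copies of a certain pattern in it. Subsections~\ref{sub:branch} and~\ref{sub:dirty} relate the decomposition to the recursion, and subsection~\ref{sub:together} shows that most patterns double the number of subgames.

We fix priorities satisfying Assumption~\ref{ass:bal}, work in the mixed model, and set
\[
w=\lceil n^{1/3}\rceil,\qquad K=\lfloor n^{1/6}/\ell^3\rfloor,\qquad T=2wK=O(\sqrt n/\ell^3),\qquad \rho=\ell^{-2}.
\]

\subsection{Preliminary Results}

{\bf Ordered Partitions.} Consider an ordered partition $S_1<\dots<S_k$ of the nodes. A node owned by Even \emph{points to} the highest part that contains one of its successors. A node owned by Odd points to the lowest such part. A node is \emph{stable} if it points to its own part. If the nodes of $G$ are stable for $R<G<Q$, then $G$ is a subgame, which Even can leave only towards $R$ and Odd only towards $Q$.

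To turn a node into a \emph{sink} of a player is to replace its edges by a loop won by that player. Turning a node into a sink of its winner does not change the winning regions. We say that $z$ \emph{decides} $S$ if each player wins everywhere in the game induced on $S$ once $z$ is turned into a sink of that player.

\begin{fact}\label{fact:split}
Let $U$ be a game, $S\subseteq U$, and in (b) and (c) let $z\in S$.

(a) The region of Odd is $S$ if and only if all nodes are stable for $S<U\sm S$, Odd wins everywhere in $S$, and Even wins everywhere in $U\sm S$.

(b) The attractor of $z$ for Even is $S$ if and only if all nodes but $z$ are stable for $U\sm S<S$ and Even attracts every node to $z$ in $S$. If this holds and $z=\min U$ is even, then Even wins everywhere in $U$ if and only if she does in $U\sm S$. The same holds with the players exchanged and the order reversed.

(c) Suppose that $S$ is the region of Odd when $z$ is a sink of Odd. When $z$ is a sink of Even, Even wins everywhere if and only if $z$ decides $S$. If $z=\min U$ is odd, then Even wins everywhere in $U$ itself if and only if $z$ decides $S$ and points to $U\sm S$.
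\end{fact}

\begin{proof}
Parts (a) and (b) are the usual properties of winning regions and attractors \cite{Z}. In (c), by (a), Even cannot leave $S$ from a node other than $z$, and Odd can leave it only into the dominion $U\sm S$ of Even. This gives the first claim. If $z=\min U$ is odd and points to $S$, then $S$ is a dominion of Odd in $U$. If $z$ points to $U\sm S$, then Even wins $z$, and we may turn it into a sink of Even.
\end{proof}

\noindent{\bf Random Mappings.} Let $f$ be a uniform mapping of a set of $m$ nodes into itself. The \emph{orbit} of $x$ is $x,f(x),f(f(x)),\dots$. Fix a set $S$ of $s$ nodes, and let $X$ be the set of nodes whose orbit meets $S$. It depends only on $f$ outside $S$. The \emph{depth} of a node of $X$ is the number of steps it takes to reach $S$.

\begin{fact}\label{fact:map}
(a) The expected number of nodes of any given depth is at most $s$, and a node of depth $h$ exists with probability at most $Cs/h$. Hence $\PP(|X|>\lambda s^2)\le C/\sqrt\lambda$.

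(b) A given node outside $S$ lies in $X$ with probability at most $Cs/\sqrt m$.

(c) The expected number of unions of connected components of $f$ with $k$ nodes in total is $b_k=\binom mk(k/m)^k(1-k/m)^{m-k}\le1$.
\end{fact}

\begin{proof}
Explore $X$ backwards from $S$. When $k$ nodes are undiscovered, the next number of children is dominated by Binomial$(k,\frac1{k+1})$, and so by Poisson$(1)$. The first two claims of (a) follow from the standard estimates for a critical branching process. The third follows by taking $h=\lceil s\sqrt\lambda\rceil$. For (b), an orbit has $O(\sqrt m)$ distinct nodes on average, and each new step enters $S$ with probability $s/m$. Part (c) is a direct count.
\end{proof}

\subsection{The Peeling and its Law}\label{sub:peel}

We define games $\Gamma_0=\Gamma,\Gamma_1,\dots$, where in $\Gamma_t$ the nodes of $[t]$ have been turned into sinks. Let $N_t$ be the region of Odd in $\Gamma_t$. Let $P_t$ be the attractor for Even, in $\Gamma_t$, of her sinks in $[t]$. Let $H_t=V\sm(N_t\cup P_t)$. To obtain $\Gamma_t$ from $\Gamma_{t-1}$, we turn $t$ into a sink
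\begin{itemize}
\item of Odd if $t\in N_{t-1}$, and of Even if $t\in P_{t-1}$;
\item of the player of its parity if $t\in H_{t-1}$. In this case $t$ is a \emph{root}.
\end{itemize}
We call the sequence $(N_t,H_t,P_t)$ the \emph{peeling} of $\Gamma$. It is a form of the decomposition of a winning region that underlies the proof in \cite{Z}.

The sets $N_t$ and $P_t$ increase with $t$. The nodes of $H_t$ are larger than $t$ and stable for $N_t<H_t<P_t$, and Even wins everywhere in the subgame $H_t$. Since a player who leaves $H_{t-1}$ loses, the \emph{block} $D_t=H_{t-1}\sm H_t$ can be computed inside $H_{t-1}$. It is empty if $t$ is not a root. For an even root it is the attractor of $t$ for Even, and it joins $P_t$. For an odd root it is the region of Odd once $t$ is a sink of Odd, and it joins $N_t$.

In a game of degree one, that is, a mapping, $H_0$ is the set of nodes whose orbit ends in a cycle won by Even. The block $D_t$ is the set of nodes of $H_0$ whose orbit has minimum $t$.

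\begin{lemma}\label{lem:transfer}
Fix a graph with out-degrees $1$ or $2$, the numbering of its nodes and their parities. In model {\rm I} the owners are independent and uniform. In model {\rm II} each node independently keeps one uniformly chosen edge. Then the peeling has the same law in both models. So does the attractor of any fixed set, for either player.
\end{lemma}

\begin{proof}
Fix an ordered partition. In both models the nodes point independently and with the same law. Indeed a node whose two edges end in different parts points to each of them with probability $1/2$, and any other node has only one possibility.

Now condition on where the nodes point. A stable node with one edge inside its part has a forced move in the game induced on that part. For a stable node with two edges inside its part, the owner (in I) or the kept edge (in II) is still uniform. So the induced games are independent instances of the same model on the induced graphs. Consequently, consider an event that constrains where the nodes point and prescribes one property of each induced game, involving only the edges of stable nodes. Its probability is a factor common to both models, times the product of the probabilities of these properties.

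We claim that each of the following properties has the same probability in both models, on every graph $U$ of the above kind. In (1) and (3) the edges of $z$ play no role.
\begin{enumerate}
\item[(1)] A given player attracts every node to $z$.
\item[(2)] A given player wins everywhere.
\item[(3)] $z$ decides $U$.
\end{enumerate}
We use induction on $|U|$. By Fact~\ref{fact:split}(b) and induction, each value $S\ne U$ of the attractor of $z$ is equally likely in both models. Hence so is the value $U$. This proves (1), and also the claim on attractors, after contracting the fixed set to one node.

For (2), say that $z=\min U$ is even. The claim for Even follows from Fact~\ref{fact:split}(b) by summing over $S$. By Fact~\ref{fact:split}(a) and induction, each value $S\notin\{\emptyset,U\}$ of the region of Odd is equally likely in both models. We have just treated $\emptyset$, so the same holds for $U$.

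For (3), turn $z$ into a sink of Even. By Fact~\ref{fact:split}(a) and (c), the probability that Even wins everywhere is a sum over $S\ni z$, in which the term $S=U$ is the probability of (3). The total agrees in both models by (2), and the other terms agree by induction.

Finally, consider a possible value of the peeling up to time $t$. Order its parts as follows: $N_0$, the blocks of odd roots by increasing root, $H_t$, the blocks of even roots by decreasing root. Apply Fact~\ref{fact:split}(a), and then (b) or (c) to $H_{j-1}$ for each root $j$ in turn. This shows that the value occurs exactly when all the following hold.
\begin{itemize}
\item Nodes other than roots are stable. An even root $j$ points into $H_{j-1}$, and an odd root $j$ points into $H_j$.
\item Odd wins everywhere in $N_0$, and Even wins everywhere in $H_t$.
\item Even attracts the block of each even root to that root, and each odd root decides its block.
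\end{itemize}
By the claim, this event has the same probability in both models.
\end{proof}

Our random graph can be generated by a uniform mapping $f$ and an independent partial mapping $g$. Here $g(x)$ is defined with probability $q$ and is then uniform. Given the graph, $f$ keeps a uniform edge at each node. So \emph{the graph together with the peeling of $\Gamma$ has the same law as the graph of $(f,g)$ together with the peeling of $f$.}

\subsection{Exploration, Lassos and Switches}\label{sub:lasso}

Divide $[T]$ into $K$ consecutive \emph{periods} $I_1,\dots,I_K$ of $2w$ nodes. For a period $I$, let $Y_I$ be the union of the blocks of the odd roots in $I$.

\begin{definition}
A \emph{lasso} of $I$ is a set $\Lambda\subseteq D_j\sm\{j\}$, where $j\in I$ is an odd root, such that:
\begin{itemize}
\item[(L1)] $\Lambda\cap[T]$ is a single even node $v\in I$, the \emph{entry}. The set $Y_I$ contains no other even node of $I$, and none of the $4w$ nodes that follow $I$.
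\item[(L2)] Every node of $\Lambda$ has an edge into $\Lambda$, and $\Lambda$ contains a cycle won by Odd.
\item[(L3)] Every node of $\Lambda$, except for one node $y$, has exactly one edge into $Y_I$.
\end{itemize}
A \emph{switch} is an even node $v\in N_T$ with $w<v\le T$ such that exactly one edge enters $v$, its tail $u$ lies in $H_T$, and no edge enters $u$. We call $u$ the \emph{marker} of $v$. A triple $(I_{3k-2},I_{3k-1},I_{3k})$ is \emph{good} if its first two periods have lassos and the entry of the second lasso is a switch.
\end{definition}

\begin{proposition}\label{prop:structure}
W.h.p., if $|H_0|\ge n/2$ then the following hold.
\begin{itemize}
\item[(E1)] $|N_T\sm N_0|\le\rho n$.
\item[(E2)] Every interval of $\ell$ nodes of $[T]$ contains an odd root which Even cannot attract, in $\Gamma$, to the even nodes of $[T]$.
\item[(E3)] At least $\kappa K$ triples are good.
\end{itemize}
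\end{proposition}

\begin{proof}
By Lemma~\ref{lem:transfer} we may work with $(f,g)$. Let $U_k$ be the set of nodes whose orbit avoids $I_1\cup\dots\cup I_k$. By Fact~\ref{fact:map}(b), $\EE|V\sm U_K|=O(n/\ell^3)$, so w.h.p. $|V\sm U_K|\le\rho n$. This gives (E1). As $H_T=H_0\cap U_K$, it also gives $|H_T|\ge n/3$ when $|H_0|\ge n/2$.

The sets $U_K$ and $H_T$ are independent of $f$ on $[T]$. A node $j\le T$ is a root if $f(j)\in H_T$. By Chernoff's bound, w.h.p. every interval of $\ell$ nodes of $[T]$ contains at least $\ell/40$ odd roots when $|H_T|\ge n/3$. An odd node $j$ can be attracted to the even nodes of $[T]$ only if $f(j)\notin U_K$, so w.h.p. every such interval contains fewer than $\ell/40$ attracted odd nodes. These two statements transfer to $\Gamma$ separately, and together they give (E2). We prove (E3) in three steps.

\smallskip
\emph{Step 1: exploration.} Let $X_k=U_{k-1}\sm U_k$. Let $\calF_k$ record, for $i\le k$, the set $X_i$, the values of $g$ on $X_i$, and those values of $f$ on $X_i$ that lie in $X_i$. Given $\calF_k$, the restriction of $f$ to $U_k$ is a uniform mapping of $U_k$. The unrecorded values of $f$ on $X_i$ belong to nodes of $I_i$. They are uniform on $U_i$, and independent of each other and of that restriction.

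Fix $k$, and write $I=I_k$, $U=U_{k-1}$, $X=X_k$, $m=|U|$. Call $I$ \emph{fresh} if $m\ge n/2$ and $U$ contains at least $w/20$ odd nodes of the first half of $I$, at least $w/20$ even nodes of its second half, and at least $w^2/20$ odd nodes of $(w^2,2w^2]$. By Assumption~\ref{ass:bal}, Fact~\ref{fact:map}(b) and Markov's inequality, each period is fresh with probability $1-o(1)$, uniformly in $k$.

Condition on $\calF_{k-1}$ with $I$ fresh. Choose nodes $j,v,o\in U$ from these three sets respectively. A \emph{pattern} $\tau$ is a tree in $U$ made of five directed paths
\[
v\to z,\qquad x\to z,\qquad z\to o,\qquad o\to y,\qquad y\to j,
\]
each of length between $1$ and $w$, disjoint apart from the common endpoints shown. All its nodes other than $j,v,o$ must be larger than $2w^2$. Let $E_\tau$ be the event that
\begin{enumerate}
\item[(a)] $f$ follows the edges of $\tau$, and $g(y)=x$;
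\item[(b)] $|X|\le C_0w^2$, $f$ maps no node of $U\sm(\tau\cup I)$ to $v$, and $X$ avoids the $4w$ nodes that follow $I$;
\item[(c)] $f$ maps $(I\cap U)\sm\{v\}$ outside $X$, and $g$ maps no node of $\tau\sm\{y,j\}$ into $X$.
\end{enumerate}
If $\tau$ has $e$ edges, then (a) has probability $m^{-e}q/n$. Given (a), $X$ is the set of nodes of $U$ whose orbit meets $S=\tau\cup(I\cap U)$, and $|S|\le8w$. By Fact~\ref{fact:map}(a), for a large constant $C_0$ the first two conditions of (b) hold together with probability at least $\frac14-\frac18$. Given these and $|X|$, the set $X\sm S$ is uniform in $U\sm S$ by symmetry. So the third condition holds with probability at least $(1-Cw^2/n)^{4w}\ge\kappa$. Given (a) and $f$ on $U\sm S$, condition (c) consists of $O(w)$ independent requirements, each failing with probability $O(w^2/n)$. Hence $E_\tau$ has probability at least $\kappa m^{-e}/n$.

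The events $E_\tau$ are disjoint. Indeed $v$ is the only node of $I\cap U$ mapped into $X$. Its orbit determines $j$ and $o$. Then $y$ is the only node before $j$ on this orbit with $g(y)\in X$, and $x=g(y)$. For given $j,v,o$ and given lengths there are at least $(m-3w^2)^{e-2}\ge\kappa m^{e-2}$ patterns. Call $I$ \emph{promising} if some $E_\tau$ occurs. We obtain
\[
\PP(I\text{ is promising}\mid\calF_{k-1})\ \ge\ \kappa\,\frac{w\cdot w\cdot w^2\cdot w^5}{m^2n}\ \ge\ \kappa .
\]
So each period is promising or not fresh with conditional probability at least $\kappa$. W.h.p. only $o(K)$ periods are not fresh. By Azuma's inequality, w.h.p. at least $\kappa K$ triples begin with two promising periods.

\smallskip
\emph{Step 2: lassos.} Condition on $\calF_K$ and on $f$ restricted to $U_K$, with $|H_T|\ge n/3$. In each promising period, independently, $f(j)\in H_T$ with probability at least $1/3$. In that case $j$ is a root, $\tau\subseteq D_j$, and $Y_I\subseteq X$. The first four paths of $\tau$ then form a lasso. Indeed the cycle closed by the edge $y\to x$ has smallest node $o$. Also an even node of $(I\cap U)\sm\{v\}$ is the minimum of its own orbit, so it is not in $Y_I$. The other requirements follow from (b), (c) and $T<w^2$. Thus w.h.p. at least $\kappa K$ triples begin with two such lassos.

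\smallskip
\emph{Step 3: switches.} Since $T^2=o(n)$, w.h.p. $f$ maps no node of $[T]$ into $[T]$. Then no entry has a preimage under $f$. In each period the only possible entry is determined by $f$. Given $f$, the expected number of these nodes that receive a $g$-edge from $V\sm U_K$ is at most $\rho K$. We discard the corresponding triples, of which there are $o(K)$ w.h.p.

If a fixed set of at least $n/2$ nodes is a union of components, then $f$ is uniform on it. By the bounded differences inequality, it then contains at least $n/8$ nodes without preimage, except with probability $e^{-\kappa n}$. By Fact~\ref{fact:map}(c) this holds w.h.p. for all such sets, and so for $H_0$. Let $L$ be the set of nodes of $H_T$ that receive no $f$-edge and no $g$-edge from $V\sm U_K$. Then $|L|\ge n/8-2\rho n$.

Now reveal $g$ on $U_K$. A remaining second entry is a switch with marker in $L$ with probability
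\[
|L|\,(q/n)\,(1-2q/n)^{|U_K|-1}\ge\kappa .
\]
For two entries the joint probability is $|L|(|L|-1)(q/n)^2(1-4q/n)^{|U_K|-2}$, which is asymptotic to the square of the above. Chebyshev's inequality gives (E3).
\end{proof}

\subsection{Following a Branch of the Recursion}\label{sub:branch}

We describe a branch by \emph{states} $(R,G,Q,t)$, starting from $(\emptyset,V,\emptyset,0)$. Here $G$ is the current subgame, and $R$ and $Q$ are the nodes removed so far in attractors of Odd and of Even. The nodes of $G$ are larger than the \emph{time} $t$. They are stable for $R<G<Q$, because removing an attractor preserves this property.

A \emph{tick} increases the time to $s=t+1$. If $s\in G$, it also removes the attractor of $s$ in $G$ for the player of its parity. Ticks at absent nodes remove nothing, and we use them to give a call on $G$ the time $\min G-1$. The attractor of a set can be removed one target at a time, so the passage from $G$ to $G\sm A$ is a sequence of ticks. We call the nodes found present by these ticks the \emph{seeds} of the call. From now on $Z$ denotes the set of seeds, which does not change $A$. A call is even or odd according to its seeds. If a seed is won in $G$ by the opponent, then every version makes the second call, since its answer would otherwise be wrong.

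A \emph{cut} moves from $G$ to $R$ the attractor of a dominion of Odd in $G$. The second call of an even call is a cut. A tick at $s$ is \emph{legal} unless $s$ is an even node of $G\cap N_{s-1}$ that is not a switch. A switch that is present at its tick is \emph{used}.

Let $J$ be the set of all switches and markers. No edge enters $J$ from outside, and no cycle meets $J$. A marker lies in $H_T$ and has a successor in $N_T$. So it is owned by Even and its other successor lies in $H_T$. In particular distinct switches have distinct markers.

\begin{lemma}\label{lem:inv}
After any sequence of cuts and legal ticks ending at a time $t\le T$:

(a) $R$ is a dominion of Odd in $\Gamma_t$;

(b) $Q=P_t\cup J'$, where $J'$ consists of the used switches and their markers;

(c) $H_t\sm J'\subseteq G$, and the region of Odd in $G$ is $G\cap N_t$.
\end{lemma}

\begin{proof}
We prove (a) and (b) by induction. Even can leave $G$ only towards $R$, so a cut preserves (a). Consider a tick at $s$. If $s\notin G$, then $s\in R\subseteq N_{s-1}$ or $s\in P_{s-1}$, and nothing changes. If $s\in G$ is odd, then $s\notin P_{s-1}$. So $s$ becomes a sink of Odd, its attractor extends the dominion $R$, and $P_s=P_{s-1}$.

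Suppose $s\in G$ is even and not in $N_{s-1}$. Then it is a root. By stability and (a), the new set $Q$ is the attractor of $Q\cup\{s\}$ for Even in $\Gamma_s$. This is $P_s\cup J'$, because no edge enters $J'$ from outside. Finally, suppose $s\in G\cap N_{s-1}$ is a switch. Then $P_s=P_{s-1}$, its marker is still in $G$, and its attractor consists of these two nodes.

The inclusion in (c) follows from (a) and (b). A winning strategy of Odd in $\Gamma_t$ never moves from $G\cap N_t$ to $P_t$, and he has no edge from $G$ to $R\cup J'$. A winning strategy of Even never moves from $G\sm N_t$ to $R$, and she has no edge from $G$ to $Q$. So both strategies remain available and winning in $G$.
\end{proof}

A branch is \emph{admissible} if it obeys the following rule at each call, where $t$ is the time of the call.
\begin{itemize}
\item If the call is odd, or $Z\cap N_t=\emptyset$, it follows the first call.
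\item Otherwise it follows the second call, which exists by Lemma~\ref{lem:inv}(c).
\item As an exception, if the call is even and $Z\cap N_t$ is a single switch, it may follow either call.
\end{itemize}
The first two items form the \emph{default rule}. An admissible branch consists of cuts and legal ticks. Indeed a root is present at its tick by Lemma~\ref{lem:inv}(c), so the ticks of an even call meet no odd root and do not change $N_t$.

On such a branch, Even can attract every node of $Q$, in $\Gamma$, to the even nodes of $[T]$. The same is true of the nodes she attracts in $G$ to seeds in $[T]$. Under (E2), an even call at time $t\le T-\ell$ therefore has an odd root in $(t,t+\ell]$ at which its ticks must stop. Hence
\begin{equation}\label{eq:short}
Z\subseteq(t,t+\ell],\quad\text{and its first and second calls have time less than }t+\ell .
\end{equation}

\subsection{Second Calls Rarely Leave Anything Behind}\label{sub:dirty}

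A time $t\le T-\ell$ is \emph{dirty} if some admissible branch passes from a call at time $t$ to its second call, and $G\sm B$ still meets $N_t$. There are too many branches for a union bound. We use instead a witness that does not depend on the branch.

\begin{proposition}\label{prop:dirty}
W.h.p., if {\rm(E1)} and {\rm(E2)} hold then there are at most $K/\sqrt\ell$ dirty times.
\end{proposition}

\begin{proof}
Fix $t$ and a set $Z'\subseteq(t,t+\ell]$ of $r\ge1$ even nodes. Define a game $\Gamma^*$ as follows. Add a last node $\omega$, even and with a loop. Replace the edges of each node of $Z'$ by one edge to $\omega$. Declare the nodes of $Z'$ odd, and move them to positions $t+1,\dots,t+r$ of the numbering. They lie on no cycle, so these last two changes affect the winner of no play. We mark the peeling of $\Gamma^*$ with a star. Let $\calC(t,Z')$ be the event that $N^*_{t+r}\sm N^*_t$ contains a cycle of $\Gamma^*$, or a node which in $\Gamma$ is an odd node of $(t,t+\ell]$.

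\smallskip
\emph{Step 1: $\PP(\calC(t,Z'))\le Cr/w$.} By Lemma~\ref{lem:transfer} applied to $\Gamma^*$, it suffices to consider the set $X$ of nodes whose $f$-orbit meets $Z'$. By Fact~\ref{fact:map}(b), it contains one of the odd nodes in question with probability $O(r\ell/\sqrt n)$. Let $\Sigma$ be the number of pairs $(a,b)$ with $a\in X$ and $b$ on the path from $a$ to $Z'$. A cycle in $X$ alternates $k\ge1$ such path segments with $g$-edges. So given $f$, a cycle exists with probability at most $\min(1,\sum_{k\ge1}(\Sigma/n)^k)\le2\Sigma/n$. By Fact~\ref{fact:map}(a), all depths are below $w$ except with probability $Cr/w$, and the nodes of depth below $w$ contribute at most $rw^2$ to $\EE\Sigma$. Since $w^2/n=O(1/w)$, the bound follows.

\smallskip
\emph{Step 2: the witness.} Suppose that a call on $G$ with seeds $Z$ makes $t$ dirty, and that $Z\cap N_t\subseteq Z'\subseteq Z$. We show that $\calC(t,Z')$ holds.

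We first check by induction that each $s\le t$ outside $J$ becomes a sink of the same player in both peelings. Since no edge enters $J$, winners and attractors outside $J$ do not depend on the nodes of $J$. By induction, the only difference between $\Gamma_{s-1}$ and $\Gamma^*_{s-1}$ outside $J$ is that $Z'$ leads to $\omega$. As $Z'$ avoids $P_t$, we get
\[
P^*_{s-1}\sm J=P_{s-1}\sm J,\qquad N^*_{s-1}\sm J\subseteq N_{s-1}.
\]
This settles every case except that of an even node $s\in N_{s-1}\sm J$. The tick at $s$ was legal, so $s$ belonged to $R$ just before it. That set $R$ is a dominion of Odd in $\Gamma_{s-1}$ and avoids $Z'$. Hence $s\in N^*_{s-1}$, which completes the induction.

The nodes of $Z'$ are sinks of Odd in $\Gamma^*_{t+r}$. Therefore
\begin{equation}\label{eq:star}
N_t\sm J\subseteq N^*_{t+r}\sm J,\quad\text{with equality if }Z'\subseteq N_t .
\end{equation}
The set $(G\cap N^*_t)\sm J$ lies in $N_t$ and avoids $Z'$, so it avoids $Z$. As in Lemma~\ref{lem:inv}(c), it is a dominion of Odd in $G$. It is therefore contained in $W\subseteq B$.

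By assumption the region $(G\sm B)\cap N_t$ of Odd in $G\sm B$ is not empty, so it contains a cycle won by Odd. This cycle avoids $J$ and $B$, and so it lies in $N^*_{t+r}\sm N^*_t$. If it avoids $Z'$, it is a cycle of $\Gamma^*$. Otherwise its smallest node is an odd node of $(t,t+\ell]$. In both cases $\calC(t,Z')$ holds.

\smallskip
\emph{Step 3: a large $N_0$ is removed at once.} Let $t_0=\ell^4$. The following hold w.h.p.
\begin{itemize}
\item If $|N_0|>\rho n$, then $N_0$ contains an even node of $[t_0]$. By Lemma~\ref{lem:transfer} and Fact~\ref{fact:map}(c), this fails with probability at most $n(1-\rho)^{t_0/10}$.
\item Neither player attracts a node of $[2t_0]$ to the other nodes of $[2t_0]$. This follows from Lemma~\ref{lem:transfer} and Fact~\ref{fact:map}(b).
\item No event $\calC(t,Z')$ occurs with $t\le t_0$ and $Z'$ an interval. This follows from Step 1.
\end{itemize}
Suppose $|N_0|>\rho n$. There is no switch in $[2t_0]$, so all admissible branches start in the same way. Until they first follow a second call, the nodes of $[2t_0]$ are present at their ticks, and the seeds of each call form an interval. So they follow a second call before time $t_0$. By Step 2 with $Z'=Z$, it leaves no node of $N_t$. From then on $G\cap N_0=\emptyset$.

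\smallskip
\emph{Step 4: counting.} By Step 3, at a call that makes $t$ dirty we have $|N_0|\le\rho n$ or $G\cap N_0=\emptyset$. Take $Z'=Z\cap N_t$, which lies in $(t,t+\ell]$ by \eqref{eq:short}. In the first case let $M=N^*_{t+r}$. In the second case $N^*_0=N_0$, since $Z'$ avoids the dominion $N_0$, and we let $M=N^*_{t+r}\sm N^*_0$. By \eqref{eq:star} and (E1), $|M|\le2\rho n+|J|\le3\rho n$. Each node of $Z'$ is won by Odd in $G$ and is not a marker. So it has a successor in $(G\cap N_t)\sm J\subseteq M$.

For fixed $t$ and $Z'$, the event $\calC(t,Z')$ and the two candidates for $M$ are functions of $\Gamma^*$, which is independent of the original edges of $Z'$. On the events assumed above, $t$ is therefore dirty with probability at most
\[
2\sum_{r\ge1}\binom\ell r\frac{Cr}{w}(6\rho)^r=O\Big(\frac1{\ell w}\Big).
\]
The sum over $t\le T$ is $O(K/\ell)$, and Markov's inequality concludes.
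\end{proof}

\subsection{Putting it Together}\label{sub:together}

\begin{lemma}\label{lem:lasso}
Let $\Lambda$ be a lasso with root $j$ and entry $v$. An admissible branch that follows the default rule from a call of time less than $j$ reaches an even call of time $t\in[j,v)$ with $Z\cap N_t\ne\emptyset$.
\end{lemma}

\begin{proof}
A node of $D_j\sm\{j\}$ owned by Even has all its successors in $N_j$. One owned by Odd has no successor in $N_{j-1}$. By (L3), a node of $\Lambda\sm\{y\}$ owned by Even thus has only one edge into $H_{j-1}$. If Odd owned $y$, the cycle of (L2) would be a dominion of Odd in $H_{j-1}$, where Even wins everywhere. So Even owns $y$.

Suppose the lemma fails. Then the branch makes no cut between the ticks at $j$ and at $v$. Just before the tick at $j$ we have $D_j\subseteq G$, by Lemma~\ref{lem:inv}(c). We claim that no tick at $s\in[j,v)$ removes a node of $\Lambda$. For even $s$ this follows from Lemma~\ref{lem:inv}(b) and (L1). For odd $s$, consider the first node of $\Lambda$ to join the attractor, which is a subset of $N_s$. This node is not $s$, and it has an edge into $\Lambda$. So it is owned by Odd, and its other edge enters the attractor. That edge ends in $N_s\sm N_{j-1}\subseteq Y_I$, which contradicts (L3).

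Hence $v$ is present at its tick, so it is a seed of an even call. The odd node $j$ was a seed of an earlier call, so the time $t$ of this call lies in $[j,v)$. Then $v\in Z\cap N_t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
One of the players wins at least $n/2$ nodes. Our assumptions are symmetric in the players, so it suffices to prove the bound w.h.p. on the event $|H_0|\ge n/2$. By Propositions~\ref{prop:structure} and~\ref{prop:dirty}, we may assume (E2), and that there are $k\ge\kappa K$ good triples containing no dirty time.

Consider such a triple. Let $I,I'$ be its first two periods, $j,j'$ the roots of their lassos, and $v,v'$ the entries. Take any admissible branch at a call of time less than $j$, and continue it by the default rule. By Lemma~\ref{lem:lasso} it follows a second call at some time $s\in[j,v)$. This time is not dirty, so afterwards $G$ avoids $N_s$. The root $j'$ is still present. By Lemma~\ref{lem:lasso} again, the branch reaches an even call of time $t\in[j',v')$ with $Z\cap N_t\neq\emptyset$. By \eqref{eq:short},
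\[
Z\cap N_t\subseteq(Y_I\cup Y_{I'})\cap(t,t+\ell].
\]
By (L1), the only even node of the right-hand side is the switch $v'$.

So the algorithm makes both calls here, and both continuations are admissible. The first uses $v'$. The second removes $v'$ without using it, since $t$ is not dirty. By \eqref{eq:short}, both have a time earlier than the end of the triple, so the argument can be repeated on each of them with the next triple.

After the last triple we have $2^k$ calls, one for each subset of the $k$ switches. By Lemma~\ref{lem:inv}, the subgame of such a call contains the marker of one of these switches exactly when that switch was not used. These subgames are therefore distinct. Finally $\kappa K\ge n^{1/6}/\ln^7n$ for large $n$.
\end{proof}

\section{Conclusion}

We have determined for which fixed degrees the recursive algorithm solves random parity games with many priorities in polynomial time: all of them except $d=2$. Random games of degree two are therefore a source of provably hard instances for this solver. For the version with shortcut, the logarithm of the number of calls lies between $n^{1/6-o(1)}$ and $n^{1/2+o(1)}$, and we leave the exact exponent open. It is also open whether priority promotion and tangle learning are polynomial on these games.

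\begin{thebibliography}{99}\small
\bibitem{ABG} X. Allamigeon, P. Benchimol, S. Gaubert. The tropical shadow-vertex algorithm solves mean payoff games in polynomial time on average. ICALP, 2014.
\bibitem{ACL} A. Asadi, K. Chatterjee, R. Luo. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.
\bibitem{B} S. Bahmani, R. Ibsen-Jensen, S. Paul, S. Schewe, F. Slivovsky, Q. Tang, D. Wojtczak, S. Zhu. The complexity of games with randomised control. arXiv:2601.07775, 2026.
\bibitem{BDM} M. Benerecetti, D. Dell'Erba, F. Mogavero. Robust exponential worst cases for divide-et-impera algorithms for parity games. arXiv:1709.02099, 2017.
\bibitem{Calude} C. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasipolynomial time. STOC, 2017.
\bibitem{CT} R. Combes, M. Touati. Solving random parity games in polynomial time. arXiv:2007.08387, 2020.
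\bibitem{Comin} C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
\bibitem{Oink} T. van Dijk. Oink: an implementation and evaluation of modern parity game solvers. TACAS, 2018. arXiv:1801.03859.
\bibitem{Tangle} T. van Dijk. Attracting tangles to solve parity games. CAV, 2018. arXiv:1804.01023.
\bibitem{TC} T. van Dijk. A parity game tale of two counters. arXiv:1807.10210, 2018.
\bibitem{F} O. Friedmann. Recursive algorithm for parity games requires exponential time. \emph{RAIRO Theor. Inform. Appl.} 45, 2011.
\bibitem{FL} O. Friedmann, M. Lange. Solving parity games in practice. ATVA, 2009.
\bibitem{GW} M. Gazda, T. Willemse. Zielonka's recursive algorithm: dull, weak and solitaire games and tighter bounds. arXiv:1307.4465, 2013.
\bibitem{LPSW} K. Lehtinen, P. Parys, S. Schewe, D. Wojtczak. A recursive approach to solving parity games in quasipolynomial time. arXiv:2104.09717, 2021.
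\bibitem{LDT} Y. Liu, Z. Duan, C. Tian. An improved recursive algorithm for parity games. TASE, 2014.
\bibitem{LS} B. Loff, M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024. See also arXiv:2610.22149.
\bibitem{Mc} R. McNaughton. Infinite games played on finite graphs. \emph{Ann. Pure Appl. Logic} 65, 1993.
\bibitem{PW} R. Pemantle, M. D. Ward. Exploring the average values of Boolean functions via asymptotics and experimentation. ANALCO, 2006.
\bibitem{Penrose} M. Penrose. The strong giant in a random digraph. \emph{J. Appl. Probab.} 53, 2016.
\bibitem{SW} T. Szab\'o, E. Welzl. Unique sink orientations of cubes. FOCS, 2001.
\bibitem{Todd} M. J. Todd. Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. \emph{Math. Programming} 35, 1986.
\bibitem{V} M. Verver. Practical improvements to parity game solving. Master's thesis, TU Eindhoven, 2013.
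\bibitem{Z} W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoret. Comput. Sci.} 200, 1998.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Random Priorities Are Balanced}\label{app:prio}

The numbers of nodes of each priority are independent Poisson$(\lambda)$ variables, with $\lambda=n/c\le1$, conditioned to sum to $n$. This condition has probability at least $\kappa/\sqrt n$. Drop it, extend the sequence downwards indefinitely, and list the non-empty priority classes in decreasing order. Their sizes are independent, with mean less than $1.6$ and uniformly exponential tails. The parity changes from one class to the next with probability $1/(1+e^{-\lambda})\in[\frac12,\frac34]$, independently.

So, except with probability $Ce^{-\kappa k}$, a given run of $k$ classes has fewer than $2k$ nodes and at least $k/5$ classes of each parity. By a union bound this holds for all runs with $\ell/3\le k\le n$ that start among the first $n$ classes, except with probability $o(n^{-1/2})$. An interval of $L\ge\ell$ nodes then meets at least $L/2$ classes, which gives Assumption~\ref{ass:bal}.

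For fixed $t$, the conditioning changes the law of the first $t$ classes by $o(1)$ in total variation. Hence for every $k$ and $\varepsilon$ there is $t$ such that, for large $n$, the set $[t]$ contains $k$ nodes of each parity with probability at least $1-\varepsilon$.

\subsection{Proof of Theorem~\ref{th:easy}}

We begin with two remarks valid in any game. If $B\ne W$, then the first node attracted to $W$ lies in $A$, so the dominion $B$ contains a seed. If $B=W$, then $G\sm B$ has the same largest priority as $G$ and player $i$ wins everywhere in it, so a call on $G\sm B$ makes no second call.

\smallskip
\noindent{\bf Degree One.} Winners do not change in subgames, and $B$ is the whole region of $\bar\imath$. So a second call is made on a game with a single winner. In such a game every second call is empty, and there are at most $2n+1$ calls. The initial chain of first calls has length at most $n$, which gives $O(n^2)$ calls.

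\smallskip
\noindent{\bf Self-Winning Sets.} Let $d\ge3$. We use the following result of \cite{Penrose}: a digraph whose out-degrees are i.i.d. with a fixed law of finite mean larger than $1$, and whose edges have independent uniform heads, has w.h.p. a strongly connected set of linear size.

Fix a large constant $t$. Consider the nodes outside $[t]$ owned by Even, and retain for each of them at most its first two edges into this set. W.h.p. the set has at least $2n/5$ nodes, and then the retained degrees dominate $\min(2,\text{Binomial}(3,2/5))$, whose mean exceeds $1$. So w.h.p. the retained edges give a strongly connected set $S_E$ of at least $\delta n$ nodes, where $\delta>0$ does not depend on $t$. Define $S_O$ likewise for Odd.

Each node of $S_E$ has an edge that was not retained. These edges are conditionally independent, and each ends at a given node of $[t]$ with probability at least $1/n$. By Appendix~\ref{app:prio}, for large $t$ the following therefore holds with probability at least $1-\varepsilon/2$. Some even node $v\le t$ is owned by Even and has edges to and from $S_E$, and the same is true for Odd.

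Follow any branch by states and ticks as in subsection~\ref{sub:branch}, now allowing second calls for both players. As long as $S_E\cup\{v\}$ lies in $G$, it is a dominion of Even. Before the tick at $v$, no attractor removed for Odd can meet it. An attractor for Even that meets it contains it. So $S_E\subseteq Q$ at time $t$, and likewise $S_O\subseteq R$. At that time all nodes outside $[t]$ are stable for $R<G<Q$, since only seeds can fail to be stable.

Let $Q_0$ be the attractor of $S_E$ for Even, computed without ever adding a node of $[t]$. Define $R_0$ likewise from $S_O$. By stability, $Q_0\subseteq Q$ and $R_0\subseteq R$ at time $t$ on every branch. Thus all seeds of all calls lie in $M=V\sm(R_0\cup Q_0)$. By the two remarks above, any two consecutive steps of a branch remove a node of $M$. There are therefore at most $2^{2|M|+2}$ calls. It remains to show that $|M|$ is bounded in probability.

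\smallskip
\noindent{\bf Counting Stable Partitions.} All nodes outside $[t]$ are stable for $R_0<M<Q_0$. We count the partitions with this property whose middle part contains $[t]$ and whose parts have sizes $r,k,s$ with $r,s\ge\delta n$. A node points to an outer part of size $xn$ with probability
\[
F(x)=\tfrac12\big(1-(1-x)^d+x^d\big).
\]
Let $x=r/n$, $y=s/n$ and $\gamma=1-F(x)-F(y)=F(x+k/n)-F(x)$. The expected number of such partitions equals the probability that a multinomial vector with $n-t$ trials and parameters $(F(x),\gamma,F(y))$ takes the value $(r,k-t,s)$.

The function $F$ satisfies $F(1-x)=1-F(x)$ and is strictly concave on $[0,\frac12]$. So its fixed points are $0,\frac12,1$. Also $F'(\frac12)=d2^{1-d}\le\frac34$. Choose an interval centered at $\frac12$ on which $F'\le\frac45$. If $x$ or $y$ lies outside it, the probability is at most $e^{-\kappa n}$ by Hoeffding's inequality.

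Otherwise $\gamma\le4k/(5n)$, and for $k\ge10t$ the middle coordinate equals $k-t$ with probability at most $e^{-\kappa k}$. Given this, the first coordinate is binomial with $n-k$ trials and parameter $F(x)/(1-\gamma)$. The distance from $r$ to its mean is
\[
\frac12\Big|\,r-s-\frac{n-k}{1-\gamma}\big(F(x)-F(y)\big)\Big|\ \ge\ \frac{|r-s|}{10}.
\]
So it equals $r$ with probability at most $Cn^{-1/2}e^{-\kappa(r-s)^2/n}$. For fixed $k$ these bounds have a bounded sum over $r$. The expected number of partitions with $k\ge k_0\ge10t$ is thus at most $Ce^{-\kappa k_0}+o(1)$, which is below $\varepsilon/2$ for large $k_0$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

Fix priorities satisfying Assumption~\ref{ass:bal}. At most $\ell$ nodes share a priority. For $U\subseteq V$ with $|U|=m$, let $\PP_U$ be the mixed model on $U$ with parameter $qm/n$. For an ordered partition of $U$, each node points to a part $S$ with probability $|S|/m$. Given that the nodes of $S$ are stable, the induced game has law $\PP_S$, up to the irrelevant owners of nodes with one edge. It is independent of the nodes outside $S$. Both statements follow from the first two paragraphs of the proof of Lemma~\ref{lem:transfer} and the description by $(f,g)$.

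Let $\Phi(m)$ be the largest expected number of calls under $\PP_U$ over $|U|=m$. With the shortcut, a second call requires $B\neq W$. Then $B$ contains a node of largest priority, and all nodes are stable for the suitably ordered partition into $B$ and $U\sm B$. A union bound over $B$ gives
\[
\Phi(m)\le1+\max_U\EE_U\,\Phi(m-|A|)+\ell\sum_{k=1}^m\frac km\,b_k\,\Phi(m-k),
\]
where $b_k$ is as in Fact~\ref{fact:map}. By Stirling's formula, $b_k$ is of order $k^{-1/2}$ for $1\le k\le m/2$.

We prove $\Phi(m)\le2e^{\lambda\sqrt m}$ by induction, with $\lambda=C_1\sqrt\ell$ and $C_1$ a large constant. For $m\le\lambda^2$ this follows from $\Phi(m)\le2^{m+1}$. Otherwise let $\theta=\lambda/(2\sqrt m)<\frac12$, so that $\lambda\sqrt{m-k}\le\lambda\sqrt m-\theta k$. By Lemma~\ref{lem:transfer} and Cayley's formula, the attractor of one node has size $k$ with probability $b_k/k$. Summing over $1/\theta\le k\le2/\theta$ gives $\EE_Ue^{-\theta|A|}\le1-\kappa\sqrt\theta$. Therefore
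\[
\frac{\Phi(m)}{2e^{\lambda\sqrt m}}\le e^{-\lambda\sqrt m}+1-\kappa\sqrt\theta+\frac{C\ell}{m\theta^{3/2}}+\ell m\,e^{-\theta m/2}.
\]
The fourth term equals $4C\sqrt\theta/C_1^2$. Since $\ell\le m$ and $\theta m=\lambda\sqrt m/2$, the right-hand side is at most $1$ for large $C_1$. Hence $\Phi(n)\le\exp(O(\sqrt n\ln n))$, and Markov's inequality concludes. \qed

\end{document}
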